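# A universal quantum neuron: removing postselection from exact nonlinear operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement lets a quantum circuit respond nonlinearly to an unknown signal, but the desired outcome may be arbitrarily unlikely. We show that for most signals this does not affect the number of queries needed. Suppose that a gate or state can be produced exactly, by postselection, from $k$ uses of $n$ unknown angles, of an unknown $d$-dimensional pure state, or of an unknown $d$-dimensional unitary. Then it can be produced exactly from $N$ uses with mean success probability at least $1-kD/N$, where $D=n$, $d-1$ or $d^2-1$. The original success probability does not enter. The construction gives a single repeat-until-success circuit whose expected cost is within a factor $O(D)$ of that of every other exact circuit, at every input. For one angle we determine the optimal worst-case cost of every exactly realizable activation function up to an absolute constant. For the $r$-fold activation of the original quantum neuron this cost is $\Theta(r2^r)$. For a rational map of qubit states with Lipschitz constant $L$, it is $\Theta(L^2)$ copies.

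---

A neuron needs a nonlinear response, while quantum evolution is linear. Cao, Guerreschi and Aspuru-Guzik [1] reconciled the two with repeat-until-success (RUS) circuits [2, 3]. Their neuron consumes rotations by an unknown angle $\theta$ and applies a rotation by exactly $q(\theta)=\arctan(\tan^2\theta)$. A failed attempt is undone and repeated. Nesting the circuit $r$ times gives a sharper threshold $q^{\circ r}$, with expected cost $O(4^r)$ for a definite angle and $O(14^r)$ for a superposition of angles. This works because $q$ happens to have a circuit that succeeds at least half of the time. It leaves open which other nonlinearities can be applied exactly, and at what cost.

Much is known about the first question. RUS circuits support approximate arithmetic [4], and quantum signal processing realizes bounded polynomials [5, 6]. Postselection gives rational functions, both for query algorithms [7] and for maps of qubit states [8]. Gavreev, Fedorov and Kiktenko [9] recently showed that finite-memory RUS circuits realize exactly the rational spectral filters, and bounded the query cost of their compiler.

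Less is known about the least possible cost. Dong, Quintino, Soeda and Murao [10] make probabilistic transformations of unitaries repeatable, with a success probability proportional to the original one. Amplitude amplification, applied to RUS circuits in [3, 11], also depends on that probability. Hoch et al. [12] optimize circuits for rational maps of a qubit that accept a single measurement outcome. Their Eq. (27) gives a mean success probability of at most $2/(N+1)$ from $N$ copies. Gilyén, Kiss and Jex [13] showed that magnifying distances between states by $L$ requires at least of order $L^2$ copies.

Here we give one construction for all these tasks. It takes an orthonormal basis of all polynomial operators that act correctly, and makes each basis element an accepting outcome of a single measurement. Its mean success probability is a ratio of two dimensions (Theorem 1). For qubit maps of degree $k$, this ratio is at least $1-k/(N+1)$. The resulting RUS circuit is nearly optimal at every input (Theorem 2). We then evaluate the optimal worst-case cost for activation functions of one angle (Theorem 3) and for maps of states (Theorem 4). All costs count queries, and signal-independent gates are free and exact.

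## Construction of the universal neuron

Write $R(\theta)=e^{-i\theta Y}$, which is $R_y(2\theta)$ in the notation of [1]. We consider three kinds of signal $x$, each with its uniform (Haar) probability measure $\mu$. Throughout, $d\ge2$.

| Signal $x$ | One query | Function space $\mathcal P_N$ | $D$ |
|---|---|---|---|
| angles $\theta_1,\dots,\theta_n$ | $R(\theta_j)$ or $I$, selected by a control register | span of $e^{im\cdot\theta}$ with $m\in\mathbb Z^n$, $\lVert m\rVert_1\le N$ | $n$ |
| unit vector $\psi\in\mathbb C^d$ | one copy of $\psi$ | homogeneous polynomials of degree $N$ in the entries of $\psi$ | $d-1$ |
| $U\in \mathrm U(d)$ | one use of $U$ | homogeneous polynomials of degree $N$ in the entries of $U$ | $d^2-1$ |

Let $M_N=\dim\mathcal P_N$. The amplitudes of an $N$-query circuit lie in $\mathcal P_N$, and

$$\frac{M_{N-t}}{M_N}\ge 1-\frac{tD}{N}\qquad(0\le t\le N).\tag{1}$$

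For an orthonormal basis $\{e_i\}$ of $\mathcal P_N\subset L^2(\mu)$, the *program state*

$$|\Phi_N(x)\rangle=M_N^{-1/2}\sum_i e_i(x)|i\rangle\tag{2}$$

is a unit vector and can be prepared with $N$ queries. These facts are checked in Appendix A.

A *target* assigns to each $x$ an isometry $V(x):\mathcal H_{\rm in}\to\mathcal H_{\rm out}$ between finite-dimensional spaces, given up to a phase. An activation function $f$ is the target $R(f(\theta))$. State preparation is the case $\dim\mathcal H_{\rm in}=1$.

Circuits may use ancillas, intermediate measurements and feedforward. A circuit is *exact* if, for every $x$, each of its accepting Kraus operators is a scalar multiple of $V(x)$. We use two kinds of exact circuit.

- A *heralded* circuit makes a bounded number of queries and accepts with some probability $p(x)$.
- An *RUS* circuit halts only by accepting. Its cost $T(x)$ is the expected number of queries, where a run that never halts counts as infinite.

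By exactness, neither $p$ nor $T$ depends on the data in $\mathcal H_{\rm in}$. The *degree* of $V$ is the least $k$ for which some $k$-query heralded circuit has $p\not\equiv0$. It is the query complexity of $V$ when postselection is free. We assume $1\le k<\infty$.

Let $\mathcal W_N$ be the vector space of matrices $Q$ with entries in $\mathcal P_N$ such that $Q(x)=c_Q(x)V(x)$ for all $x$, where $c_Q(x)$ is a scalar. Give it the inner product

$$\langle Q,Q'\rangle=\int\overline{c_Q}\,c_{Q'}\,d\mu=\frac1{\dim\mathcal H_{\rm in}}\int\operatorname{tr}(Q^\dagger Q')\,d\mu .$$

Choose an orthonormal basis $Q_j=c_jV$, expand $Q_j(x)=\sum_ie_i(x)Q_{j,i}$, and define the signal-independent operator

$$K=\sum_{j,i}|j\rangle\langle i|\otimes Q_{j,i}.$$

This operator is a contraction. Indeed, with $|c(x)\rangle=\sum_jc_j(x)|j\rangle$, orthonormality of the two bases gives

$$KK^\dagger=\int|c(x)\rangle\langle c(x)|\otimes V(x)V(x)^\dagger\,d\mu\;\le\;\int|c(x)\rangle\langle c(x)|\,d\mu\otimes I=I.\tag{3}$$

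Hence $K$ is the accepting branch of a measurement. The *universal neuron* $\mathcal N_N$ prepares the program state and applies this measurement to the program and the data $v$. Since

$$K\big(|\Phi_N(x)\rangle\otimes v\big)=M_N^{-1/2}|c(x)\rangle\otimes V(x)v,$$

it is exact. Its success probability is

$$s_N(x)=\frac1{M_N}\sum_j|c_j(x)|^2=\frac1{M_N}\max_{0\ne Q\in\mathcal W_N}\frac{\|Q(x)\|^2}{\int\|Q\|^2d\mu}.\tag{4}$$

Here $\|Q(x)\|=|c_Q(x)|$ is the operator norm, and the second equality is Cauchy–Schwarz. If $\mathcal W_N=0$, then $s_N=0$.

**Theorem 1.** *Let $V$ have degree $k\le N$.*

*(a) The mean success probability of $\mathcal N_N$ satisfies*
$$\int s_N\,d\mu\ \ge\ \frac{M_{N-k}}{M_N}\ \ge\ 1-\frac{kD}{N}.$$

*(b) If a heralded circuit with at most $t\le N$ queries has success probability $p$, then at every $x$,*
$$s_N(x)\ \ge\ \frac{M_{N-t}}{M_N}\,p(x).$$

*(c) For state signals, (a) is sharp for all $d$, $k$ and $N$. The infimum, over targets of degree $k$, of the best mean success probability from $N$ copies is*
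$$\frac{M_{N-k}}{M_N}=\prod_{i=1}^{d-1}\Big(1-\frac{k}{N+i}\Big).$$

The proof is in Appendix B. The theorem also covers a postselected algorithm without data input that outputs a mixed state or a classical sample: take its purified output as the target.

For unitary signals, the program state (2) is the one used in probabilistic storage and retrieval [14]. The ratio $M_{N-k}/M_N$ occurs there for $k=1$, and in multi-port-based teleportation [15] for general $k$. Those protocols reproduce $k$ uses of $U$. Theorem 1 shows that the same mean success probability suffices for every target that $k$ uses and postselection can reach. The maximum in (4) is the diagonal of a reproducing kernel, and we estimate it with peaked trial functions, as is customary for Christoffel functions [16].

## Repeat-until-success operation

To repeat $\mathcal N_N$, we must restore the data after a failure. The alternating measurements of Marriott and Watrous [17] do this at constant expected overhead, using inverse queries. For angles these are already available, because $R(-\theta)=ZR(\theta)Z$. For unitary signals we allow our circuit to query $U^\dagger$, and compare it with circuits that query $U$ alone. For state signals we take $\dim\mathcal H_{\rm in}=1$, so there is nothing to restore.

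Under these conventions, let $\mathcal N$ run $\mathcal N_1,\mathcal N_2,\mathcal N_4,\dots$ until it accepts.

**Theorem 2.** *The circuit $\mathcal N$ is exact, and its cost $T$ has the following properties.*

*(a) $T(x)$ is finite at every $x$ where some heralded circuit succeeds with positive probability.*

*(b) If $V$ has degree $k$ and $0<\eta<1$, then $T(x)\le144\,kD/\eta$ outside a set of measure at most $\eta$.*

*(c) If another RUS circuit for $V$ has cost $T'$, then $T(x)\le1152\,D\,T'(x)$ at every $x$.*

The competitor in (c) may be designed for the particular input $x$, and it need not halt on other inputs. Thus, for one angle or one qubit, a single circuit is optimal at all inputs simultaneously, up to an absolute constant.

Appendix C gives the proof. It also shows that the order $k/\eta$ in (b) is necessary, even for one angle. In particular, the degree does not bound the worst-case cost. The next two sections identify the quantities that do.

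## Activation functions of one angle

Put $z=e^{i\theta}$. Take a nonzero element of $\mathcal W_k$ and divide it by the greatest common divisor of its entries. This shows that, apart from finitely many angles and up to a phase,

$$V(\theta)=\frac{A(z)}{\sqrt{w(\theta)}},\qquad A(z)^\dagger A(z)=w(\theta)I,\tag{5}$$

where $A$ is a matrix polynomial whose entries have no common complex zero. We take (5) to hold at every angle, with $\nu=\deg A\ge1$.

By the Fejér–Riesz theorem, $w=|\Delta(z)|^2$ for a polynomial $\Delta$ of degree exactly $\nu$ whose zeros $a_1,\dots,a_\nu$ lie in the open unit disk. Zeros at the origin are allowed. Define

$$\Lambda(\theta)=\sum_{j=1}^{\nu}\frac{1-|a_j|^2}{|e^{i\theta}-a_j|^2},\qquad\Lambda_*=\max_\theta\Lambda(\theta).\tag{6}$$

The mean of $\Lambda$ is $\nu$, so $\Lambda_*\ge\nu$. This sum is familiar as the group delay of an all-pass filter, and from Bernstein inequalities for rational functions [18].

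**Theorem 3.** *Let $V$ be given by (5).*

*(a) Every RUS circuit has cost at least $\Lambda(\theta)/15$ at $\theta$, and $\mathcal N$ has cost at most $72\Lambda_*$ at every angle. The optimal worst-case cost is therefore $\Theta(\Lambda_*)$.*

*(b) If $m=2N+1$ and $\delta=\pi\Lambda_*/(2m)<1$, then*
$$(1-\delta)^2\,\frac{\Lambda(\theta)}m\ \le\ 1-s_N(\theta)\ \le\ \frac{1+\delta}{1-\delta}\,\frac{\Lambda(\theta)}m .$$

*(c) Suppose that $A=z^{\nu/2}(uI-ivY)$ for real trigonometric polynomials $u,v$, so that $V=R(f)$ with $e^{if}=(u+iv)/\sqrt w$. For $0<\eta<1/2$, there is a heralded circuit with $O(\Lambda_*\log(1/\eta))$ queries whose only accepting operator is $c(\theta)R(f(\theta))$, where $1-\eta\le c(\theta)\le1$.*

The proof is in Appendices D and E. Part (c) addresses the distortion of superposed inputs studied in [1, 11]. When an input register selects the angle, the accepted operation is

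$$\sum_i c(\theta_i)\,|i\rangle\langle i|\otimes R(f(\theta_i)).$$

Every branch receives the exact activation and no extra phase. Its amplitude changes by a factor between $1-\eta$ and $1$.

**Corollary.** *For $r\ge1$, the optimal worst-case cost of the activation $q^{\circ r}(\theta)=\arctan(\tan^{2^r}\theta)$ is $\Theta(r2^r)$.*

This replaces the bound $O(4^r)$ of [1] by a tight one. The steepest slope of $q^{\circ r}$ is only $2^r$, so the slope does not determine the cost of an exact activation. On superposed inputs, $O(r2^r\log(1/\eta))$ queries suffice to keep the distortion below $\eta$.

## Nonlinear maps of quantum states

Now suppose that the neuron receives copies of a state. Let $F:\mathbb C^d\to\mathcal H_{\rm out}$ be a homogeneous polynomial map of degree $k\ge1$ that vanishes only at the origin, and let $V(\psi)=F(\psi)/\|F(\psi)\|$. Measure distances by the angle $\arccos|\langle\psi|\psi'\rangle|$. Let $L(\psi)$ be the largest factor by which $V$ stretches infinitesimal distances at $\psi$, and let $L=\max_\psi L(\psi)$.

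**Theorem 4.** *For $N\ge L^2$ and every $\psi$,*
$$s_N(\psi)\ \ge\ \prod_{i=1}^{d-1}\Big(1-\frac{L^2}{N+i}\Big).$$
*The optimal worst-case expected number of copies lies between $L^2/4$ and $2\lceil2(d-1)L^2\rceil$. For qubit signals it is $\Theta(L^2)$.*

Thus the bound on the mean in Theorem 1 holds at every input once the degree $k$ is replaced by $L^2$. The lower bound is essentially that of [13]. The upper bound shows that, in any fixed dimension, every such map can be implemented without error at that cost.

For example, the state version of $q^{\circ r}$ is $F(\psi)=(\psi_0^{2^r},\psi_1^{2^r})$, which has $L=2^r$. It takes $\Theta(4^r)$ copies, compared with $\Theta(r2^r)$ queries to the rotation. The proof, in Appendix F, uses a theorem of Berndtsson [19].

## Discussion

Three points mark the scope of these results.

1. ***Gates.*** The operator $K$ is found by linear algebra and acts on a program register of dimension $M_N$. For fixed $D$ and fixed data dimensions, it can be built from polynomially many gates in $N$. For growing $D$ we claim no efficient implementation. Our lower bounds concern exact circuits that use the signal as a black box.

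2. ***Networks.*** A network of RUS neurons, with every measurement postselected on success, is a single heralded circuit. If it makes $k$ queries to $n$ input angles, Theorem 2 implements the whole network at cost $O(nk)$ on most inputs. The overhead of repetition no longer compounds from layer to layer.

3. ***Dimension.*** The dependence on $D$ in Theorem 1(a) is sharp for states. For unitaries some dependence is necessary, since transposition has degree one and needs $\Omega(d\log d)$ forward queries even for constant fidelity [21]. We have not determined the best factor for unitaries or for many angles. We also leave open whether the dimension factors in Theorems 2(c) and 4 are needed.

In summary, for signals of fixed dimension, a small postselection probability is no obstacle to an exact nonlinear operation. On most inputs, the number of queries is determined up to a constant factor by the degree alone.

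---

## SUPPLEMENTARY INFORMATION

### A. Polynomial spaces and program states

In each model $\mathcal P_s\mathcal P_t\subseteq\mathcal P_{s+t}$. A product of nonzero elements is nonzero, because they are real-analytic functions on a connected manifold.

Consider a circuit with at most $t$ queries. For state and unitary signals, add dummy queries on scratch registers so that every accepting run makes exactly $t$. Measure all discarded registers. For each measurement record, the Kraus operator is a product of queries and fixed matrices, so its entries lie in $\mathcal P_t$. The accepting operators of an exact circuit therefore lie in $\mathcal W_t$.

*Angles.* Counting vectors $m$ by the size of their support gives
$$M_N=\sum_{j=0}^n2^j\binom nj\binom Nj .$$
A random $j$-element subset of $N$ points meets $t$ given points with probability at most $tj/N$. Hence $\binom{N-t}j\ge(1-tn/N)\binom Nj$ for $j\le n$, which proves (1).

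To prepare (2), start with the uniform superposition over $m$. Write each $m$ as a sum of $N$ steps, each zero or a signed coordinate vector. For each step, load its coordinate and the appropriate $Y$ eigenstate into the query register, make one query, and unload. The accumulated phase is $e^{im\cdot\theta}$.

*States and unitaries.* A homogeneous polynomial that vanishes on the unit sphere, or on $\mathrm U(d)$, is zero. Hence $M_N=\binom{N+D}D$ and
$$\frac{M_{N-t}}{M_N}=\prod_{i=1}^D\Big(1-\frac t{N+i}\Big)\ge1-\frac{tD}N .$$
For states, the average of $|\psi\rangle\langle\psi|^{\otimes N}$ is $I/M_N$ on the symmetric subspace. So $\psi^{\otimes N}$ itself has the form (2).

For unitaries, decompose $U^{\otimes N}$ into irreducible representations $U_\lambda$ of dimension $d_\lambda$, and choose one copy of each. By Schur orthogonality, the functions $\sqrt{d_\lambda}(U_\lambda)_{ij}$ form an orthonormal basis of $\mathcal P_N$. Applying $U^{\otimes N}$ to the first half of $\sum_{\lambda,j}\sqrt{d_\lambda/M_N}\,|\lambda,j\rangle|\lambda,j\rangle$ gives (2).

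### B. Success probability of the universal neuron

**Lemma 1.** *Let a heralded circuit with at most $t$ queries have success probability $p$. For every $y$ there is $Q\in\mathcal W_t$ with $\sup_x\|Q(x)\|\le1$ and $\|Q(y)\|^2=p(y)$.*

*Proof.* We may assume $p(y)>0$. Write the accepting operators as $b_j(x)V(x)$, so that $\sum_j|b_j(x)|^2=p(x)\le1$. Take
$$Q(x)=p(y)^{-1/2}\sum_j\overline{b_j(y)}\,b_j(x)V(x).$$
Cauchy–Schwarz gives $\|Q(x)\|\le1$, and the value at $y$ is as claimed. If the sum is infinite, it converges uniformly and so stays in the finite-dimensional space $\mathcal W_t$. ∎

**Lemma 2.** *If $Q\in\mathcal W_t$, $\sup_x\|Q(x)\|\le1$ and $N\ge t$, then $s_N(y)\ge(M_{N-t}/M_N)\|Q(y)\|^2$ for every $y$.*

*Proof.* The function $G(x)=\langle\Phi_{N-t}(y)|\Phi_{N-t}(x)\rangle$ lies in $\mathcal P_{N-t}$. It satisfies $G(y)=1$ and $\int|G|^2d\mu=1/M_{N-t}$. Thus $GQ\in\mathcal W_N$ and $\int\|GQ\|^2d\mu\le1/M_{N-t}$. Insert $GQ$ in (4). ∎

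*Proof of Theorem 1.* (a) Integrating (4) gives $\int s_N\,d\mu=\dim\mathcal W_N/M_N$. There is a nonzero $Q\in\mathcal W_k$, and the linear map $P\mapsto PQ$ embeds $\mathcal P_{N-k}$ in $\mathcal W_N$. Hence $\dim\mathcal W_N\ge M_{N-k}$.

(b) Combine Lemmas 1 and 2.

(c) For $\epsilon>0$, take the state preparation target proportional to
$$F_\epsilon(\psi)=(\psi_0^k,\ \epsilon\psi_1^k,\ \dots,\ \epsilon\psi_{d-1}^k).$$
Its components are coprime, so $\mathcal W_t=\mathcal P_{t-k}F_\epsilon$ for $t\ge k$, and $\mathcal W_t=0$ for $t<k$. By (4), $s_k\not\equiv0$, so the degree is $k$.

An $N$-copy circuit has accepting operators $K_j$ on the symmetric subspace, with $\sum_jK_j^\dagger K_j\le I$ and $K_j\psi^{\otimes N}=P_j(\psi)F_\epsilon(\psi)$. Let $\rho_j$ be the first row of $K_j$, so that $\rho_j\psi^{\otimes N}=P_j\psi_0^k$. These rows span a space of dimension at most $M_{N-k}$. The operator $\sum_j\rho_j^\dagger\rho_j\le I$ therefore has trace at most $M_{N-k}$, and
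$$\sum_j\int|P_j\psi_0^k|^2d\mu\le\frac{M_{N-k}}{M_N}.$$
All norms on $\mathcal P_{N-k}$ are equivalent. So there is a constant $C=C(N,k,d)$ such that
$$\int|P|^2\sum_{i\ge1}|\psi_i|^{2k}d\mu\le C\int|P\psi_0^k|^2d\mu\qquad(P\in\mathcal P_{N-k}).$$
The mean success probability is thus at most $(1+C\epsilon^2)M_{N-k}/M_N$. Let $\epsilon\to0$. ∎

### C. Runtime analysis

*One stage.* Fix $N$ and $x$, and write $s=s_N(x)$. We construct a procedure that accepts with probability at least $s$, otherwise returns the data unchanged, and makes at most $3N$ queries in expectation. For state signals, simply run $\mathcal N_N$ and discard a failure.

In the other models, let $C_x$ be the unitary that prepares the program state and then applies a unitary dilation of $K$. Put $\alpha_v=C_x|0,v\rangle$. Let $\Pi$ project on the accepting flag, and let $\Pi'$ project on the span of the vectors $\alpha_v$. To measure $\Pi'$, apply $C_x^\dagger$, test whether the ancillas are in $|0\rangle$, and apply $C_x$. This takes $2N$ queries.

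The cases $s=0$ and $s=1$ are immediate. Otherwise write
$$\alpha_v=\sqrt s\,\beta_v+\sqrt{1-s}\,\beta_v^\perp,\qquad\alpha_v^\perp=\sqrt{1-s}\,\beta_v-\sqrt s\,\beta_v^\perp,$$
with $\beta_v$ in the range of $\Pi$ and $\beta_v^\perp$ in its kernel. Here $\beta_v$ is $V(x)v$ tensored with a vector that does not depend on $v$. Since $v\mapsto\alpha_v$ and $v\mapsto\beta_v$ are isometries, so is $v\mapsto\beta_v^\perp$. It follows that
$$\Pi'\beta_v^\perp=\sqrt{1-s}\,\alpha_v,\qquad(I-\Pi')\beta_v^\perp=-\sqrt s\,\alpha_v^\perp,$$
$$\Pi\alpha_v^\perp=\sqrt{1-s}\,\beta_v,\qquad(I-\Pi)\alpha_v^\perp=-\sqrt s\,\beta_v^\perp .$$

Starting from $\alpha_v$, measure $\Pi$ and $\Pi'$ alternately until one outcome is positive. A positive $\Pi$ delivers $V(x)v$. After a positive $\Pi'$, omit the last application of $C_x$, which leaves $|0,v\rangle$.

The first measurement accepts with probability $s$. Each later measurement ends the stage with probability $1-s$. The expected number of later measurements is therefore $(1-s)/(1-s)=1$, and the expected cost is at most $3N$.

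*All stages.* Let $\tau(x)$ be the least power of two such that $s_N(x)\ge3/4$ for all powers of two $N\ge\tau(x)$. Put $\tau(x)=\infty$ if there is none. The stages before $\tau$ cost at most $3\tau$ in total. Stage $2^j\tau$ is reached with probability at most $4^{-j}$. Hence

$$T(x)\le3\tau+\sum_{j\ge0}3\cdot2^j\tau\cdot4^{-j}=9\tau(x).\tag{7}$$

*Truncation.* Suppose that an RUS circuit has finite cost $T'(x)$ at a given $x$, and let $\lambda>1$. Abort it if it would exceed $t$ queries. By Markov's inequality, we obtain a heralded circuit with

$$t=\lfloor\lambda T'(x)\rfloor,\qquad p(x)\ge1-1/\lambda.\tag{8}$$

*Proof of Theorem 2.* (a) Let $Q\in\mathcal W_t$ satisfy $Q(y)\ne0$, and put $G(x)=\langle\Phi_1(y)|\Phi_1(x)\rangle$. In the three models, $G(x)$ equals
$$\frac{1+2\sum_j\cos(x_j-y_j)}{2n+1},\qquad\langle y|x\rangle,\qquad\frac{\operatorname{tr}(y^\dagger x)}d .$$
Thus $|G|\le1$, with equality only at $x=y$, up to a global phase in the last two models. Such a phase does not change $\|Q(x)\|$. By compactness, $\sup_x\|G(x)^\ell Q(x)\|\to\|Q(y)\|$ as $\ell\to\infty$.

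For large $\ell$, a multiple of $G^\ell Q$ therefore has supremum norm one and squared norm at least $7/8$ at $y$. Lemma 2 and (1) give $s_N(y)\ge(7/8)^2>3/4$ for all large $N$. So $\tau(y)$ is finite.

(b) Theorem 1(a) and Markov's inequality give $\mu\{s_N<3/4\}\le4kD/N$ for $N\ge k$. Let $N_0$ be the power of two in $[8kD/\eta,16kD/\eta)$. Summing over powers of two $N\ge N_0$ gives $\mu\{\tau>N_0\}\le8kD/N_0\le\eta$. Now apply (7).

(c) Assume $T'(x)<\infty$ and apply (8) with $\lambda=8$. Since the degree is positive, $t\ge1$. By Theorem 1(b), $s_N(x)\ge(7/8)^2>3/4$ for all $N\ge8Dt$. Thus $\tau(x)\le16Dt\le128DT'(x)$, and (7) completes the proof. ∎

*The order $k/\eta$ is necessary.* We use Bernstein's inequality [22]: a trigonometric polynomial $h$ of degree $t$ has $\|h'\|_\infty\le t\|h\|_\infty$.

Take the degree-$k$ target proportional to $\sin(k\theta)I-i\epsilon Y$. Every $Q\in\mathcal W_t$ equals this matrix times a trigonometric polynomial $P$, as its $Y$ component shows. If $\sup\|Q\|\le1$, then $h=P\sin k\theta$ has degree at most $t$, is bounded by one, and vanishes on $(\pi/k)\mathbb Z$. Hence $|h(\theta)|\le t\rho$, where $\rho$ is the distance from $\theta$ to that set.

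Wherever $|\sin k\theta|\ge\epsilon$, we have $\|Q\|^2\le2|h|^2$, so Lemma 1 gives $p(\theta)\le2t^2\rho^2$. By (8) with $\lambda=2$, every RUS circuit costs at least $1/(4\rho)$ at such an angle. For $\eta\le1/2$, the set $\{\rho\le\pi\eta/k\}$ has measure $2\eta$. For small $\epsilon$, the cost is therefore at least $k/(4\pi\eta)$ on a set of measure greater than $\eta$.

### D. Optimal cost for one angle

An element of $\mathcal W_N$ is proportional to $A$ on the unit circle. The entries of $A$ are coprime, so Bézout's identity gives

$$\mathcal W_N=\{z^{-N}P(z)A(z):\ \deg P\le2N-\nu\}.\tag{9}$$

On the circle, $\|PA\|=|P\Delta|$. For $|a|\le1$, write $\Lambda_a(\theta)=(1-|a|^2)/|z-a|^2$. For $z\ne a$, direct differentiation gives

$$\frac{d}{d\theta}\arg(z-a)=\frac{1+\Lambda_a}2,\qquad\frac d{d\theta}\arg(1-\bar az)=\frac{1-\Lambda_a}2.\tag{10}$$

*Lower bound in Theorem 3(a).* Suppose that a $t$-query heralded circuit has $p(\theta)>0$. By Lemma 1 and (9), there is a polynomial $h=P\Delta$ of degree at most $2t$, bounded by one on the circle, with $|h(e^{i\theta})|^2=p(\theta)$.

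Replace each factor $z-b$ of $h$ that has $|b|>1$ by $1-\bar bz$. This preserves $|h|$ on the circle. All zeros of $h$ now lie in the closed disk, and they include $a_1,\dots,a_\nu$. By (10) and Bernstein's inequality,
$$\frac{\Lambda(\theta)}2\le\frac d{d\theta}\arg h\le\frac{|h'|}{|h|}\le\frac{2t}{\sqrt{p(\theta)}}.$$
For an RUS circuit of cost $T'$, (8) with $\lambda=3$ now gives $\Lambda(\theta)\le12\sqrt{3/2}\,T'(\theta)\le15T'(\theta)$.

*Proof of Theorem 3(b).* Let $B(z)=\prod_j(z-a_j)/(1-\bar a_jz)$. On the circle, $|B|=1$, and $|B'|=\Lambda$ by (10). Let $H^2$ be the Hardy space and let $H_B=H^2\ominus BH^2$. We use two classical facts.

- The space $H_B$ consists of rational functions without poles in the closed disk, and it is invariant under $h\mapsto(h-h(0))/z$. Its reproducing kernel has diagonal $|B'|$ on the circle [23]. That is,
$$\max_{0\ne h\in H_B}\frac{|h(e^{i\theta})|^2}{\|h\|_2^2}=\Lambda(\theta).\tag{11}$$
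- A continuously differentiable $2\pi$-periodic function $\phi$ is within $\pi\|\phi'\|_\infty/(2m)$, uniformly, of a trigonometric polynomial of degree less than $m$. This is the Favard–Akhiezer–Krein theorem [22, Ch. 7]. It holds for complex $\phi$, because the error is the convolution of $\phi'$ with a fixed kernel.

Let $E_m$ be the space of polynomials of degree less than $m$, and let $\Pi_m$ be the orthogonal projection onto it. By (9), $\mathcal W_N$ is identified with $E_m\cap BH^2$ in a way that preserves pointwise norms. The orthogonal complement of this subspace in $E_m$ is $\Pi_mH_B$. For any orthonormal basis of $E_m$, the squared moduli sum to $m$ at each point of the circle. Hence (4) gives

$$m\,(1-s_N(\theta))=\max_{h\in H_B,\ \Pi_mh\ne0}\frac{|(\Pi_mh)(e^{i\theta})|^2}{\|\Pi_mh\|_2^2}.\tag{12}$$

For $h\in H_B$, write $h=\Pi_mh+z^mh_1$. Then $h_1\in H_B$ by the invariance above. Choose a trigonometric polynomial $B_0$ of degree less than $m$ with $\|B-B_0\|_\infty\le\delta$. Since $h\perp BH^2$, the function $\bar Bh$ has only negative frequencies. So $B_0\bar Bh$ has no frequency $\ge m$, and
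$$\|h_1\|_2\le\|h-B_0\bar Bh\|_2=\|(B-B_0)\bar Bh\|_2\le\delta\|h\|_2.$$
Applying (11) to both $h$ and $h_1$, we obtain
$$|(\Pi_mh)(e^{i\theta})|\le(1+\delta)\sqrt{\Lambda(\theta)}\,\|h\|_2,\qquad\|\Pi_mh\|_2^2\ge(1-\delta^2)\|h\|_2^2 .$$
With (12), this proves the upper bound. For the lower bound, choose $h$ attaining (11). Then $|(\Pi_mh)(e^{i\theta})|\ge(1-\delta)\sqrt{\Lambda(\theta)}\,\|h\|_2$, while $\|\Pi_mh\|_2\le\|h\|_2$. ∎

*Upper bound in Theorem 3(a).* If $N\ge4\Lambda_*$, then $\delta<1/5$, and part (b) gives $1-s_N\le3/16$ everywhere. Hence $\tau\le8\Lambda_*$, and (7) gives $T\le72\Lambda_*$. ∎

*Proof of the Corollary.* Put $g=2^r$. Then
$$A=z^g(\cos^g\theta\,I-i\sin^g\theta\,Y),\qquad\nu=2g,\qquad w=\cos^{2g}\theta+\sin^{2g}\theta .$$
The zeros of $w$ with $|z|<1$ satisfy $\tan\theta=e^{i\phi_j}$, where $\phi_j=(2j+1)\pi/(2g)$ and $0\le j<g$. Equivalently, $z^2=b_j$ with $b_j=i\cos\phi_j/(1+\sin\phi_j)$. Each pair $\pm\sqrt{b_j}$ contributes $2(1-|b_j|^2)/|z^2-b_j|^2$ to (6). Therefore
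$$\Lambda(\theta)=\sum_{j=0}^{g-1}\frac{2\sin\phi_j}{1-\cos\phi_j\sin2\theta}.$$
The $j$-th term is at most $4/\sin\phi_j$, so $\Lambda_*=O(g\log g)$. At $\theta=\pi/4$ the sum equals $2\sum_j\cot(\phi_j/2)=\Omega(g\log g)$. Apply Theorem 3(a). ∎

### E. Superposed inputs

Here we prove Theorem 3(c). The polynomial $z^{\nu/2}(u+iv)$ has degree at most $\nu$ and the same modulus as $\Delta$ on the circle. Up to a constant, it is therefore a product that contains either $z-a_j$ or $1-\bar a_jz$ for each $j$. By (10), $f'=\frac12\sum_j\pm\Lambda_{a_j}$, so $|f'|\le\Lambda_*/2$. The approximation theorem of Appendix D gives a trigonometric polynomial $E$ of degree $O(\Lambda_*)$ with $|E-e^{if}|\le1/4$.

Take $N=\lceil4\Lambda_*\rceil$, so that $3/4\le s_N\le1$. By (4) and (9), $s_N=\sigma w$ for a real trigonometric polynomial $\sigma$ of degree at most $2N$. Define
$$P_0=\tfrac45\,\sigma\operatorname{Re}[(u-iv)E],\qquad c_0=P_0\sqrt w=\tfrac45\,s_N\operatorname{Re}(e^{-if}E).$$
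Then $P_0$ is a real trigonometric polynomial of degree $O(\Lambda_*)$, and $9/20\le c_0\le1$.

Truncating the binomial series for $y\,(1-(1-y^2))^{-1/2}=1$ gives the odd polynomial
$$h_J(y)=y\sum_{j<J}\binom{2j}j4^{-j}(1-y^2)^j .$$
For $0<y\le1$, it satisfies $1-(1-y^2)^J/y\le h_J(y)\le1$. So for some $J=O(\log(1/\eta))$, the function $c=h_J(c_0)$ takes values in $[1-\eta,1]$.

Because $h_J$ is odd, $c=P_1\sqrt w$ for a real trigonometric polynomial $P_1$ of degree $O(J\Lambda_*)$. Hence the two functions $ce^{\mp if}=P_1(u\mp iv)$ are trigonometric polynomials of degree $O(J\Lambda_*)$, bounded by one.

By [6], any polynomial of degree $\ell$ bounded by one on the circle is an amplitude of a circuit with $\ell$ controlled applications of the phase $z$. A query on a $Y$ eigenstate supplies $z$ or $z^{-1}$, so Laurent polynomials are covered with $O(\ell)$ queries. Control the signal-independent gates on the $Y$ eigenvalue $\pm1$ of the data qubit, so that the amplitude is $ce^{\mp if}$. The accepting operator is then $cR(f)$. ∎

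### F. Lipschitz maps of states

We use the following case of [19, Theorem 1.1]. Let $\varphi(t,\zeta)$ be plurisubharmonic on $\mathbb C\times\mathbb C^D$, let $d\zeta$ denote Lebesgue measure, and put
$$b(t)=\sup\Big\{|P(0)|^2:\ P\text{ entire},\ \int_{\mathbb C^D}|P|^2e^{-\varphi(t,\zeta)}d\zeta\le1\Big\}.$$
Then $\log b$ is subharmonic or identically $-\infty$. The idea of deforming to a case where the kernel is explicit follows [20].

*Upper bound in Theorem 4.* Put $D=d-1$, and choose coordinates in which the given state is $\psi=(1,0,\dots,0)$. Parametrize states by $(1,\zeta)/\sqrt{1+|\zeta|^2}$ with $\zeta\in\mathbb C^D$. In these coordinates,
$$d\mu=\frac{D!}{\pi^{D}}(1+|\zeta|^2)^{-D-1}d\zeta .$$
The function
$$\chi(\zeta)=L^2\log(1+|\zeta|^2)-\log\|F(1,\zeta)\|^2$$
is plurisubharmonic. Indeed, its complex Hessian is $L^2$ times the Fubini–Study metric minus the pullback of that metric under $V$. This is nonnegative by the definition of $L$. Hence
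$$\varphi(t,\zeta)=(N-L^2+D+1)\log(1+|\zeta|^2)+\chi(t\zeta)$$
is plurisubharmonic too.

At $t=0$, a constant trial function gives
$$b(0)\ge\frac{e^{\chi(0)}}{\int(1+|\zeta|^2)^{-(N-L^2)-D-1}d\zeta}=\frac{\prod_{i=1}^D(N-L^2+i)}{\pi^D\|F(\psi)\|^2}>0.$$
The substitution $\zeta\mapsto e^{i\alpha}\zeta$ shows that $b(t)$ depends only on $|t|$. The submean inequality for $\log b$ on the unit circle therefore gives $b(1)\ge b(0)$.

At $t=1$ the weight is $\|F(1,\zeta)\|^2(1+|\zeta|^2)^{-N-D-1}$. Since $F$ has no zero on the sphere, this weight is comparable to $(1+|\zeta|^2)^{k-N-D-1}$. Monomials are orthogonal for the latter weight, and they are square integrable exactly when their degree is at most $N-k$. So every trial function for $b(1)$ is a polynomial of degree at most $N-k$. Its homogenization $P$ gives an element $PF\in\mathcal W_N$. By (4),
$$s_N(\psi)\ \ge\ \frac{\pi^D\|F(\psi)\|^2\,b(1)}{D!\,M_N}\ \ge\ \prod_{i=1}^D\frac{N-L^2+i}{N+i}.$$
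For $N=\lceil2DL^2\rceil$, this is at least $1/2$. Repetition with fresh copies then costs at most $2N$ in expectation.

*Lower bound in Theorem 4.* Stack the accepting operators of a $t$-copy heralded circuit into a contraction $K'$. Then $K'\psi^{\otimes t}=\gamma(\psi)\otimes V(\psi)$ with $\|\gamma(\psi)\|^2=p(\psi)$.

Let $\langle\psi|\psi'\rangle=\cos\epsilon$. Projecting the output on the orthogonal complement of $V(\psi')$ annihilates $K'\psi'^{\otimes t}$. Hence
$$\sqrt{p(\psi)}\,\sin\angle\big(V(\psi),V(\psi')\big)\le\|\psi^{\otimes t}-\psi'^{\otimes t}\|\le\sqrt t\,\epsilon .$$
Let $\psi'\to\psi$ in the direction of greatest stretching. This gives $p(\psi)L(\psi)^2\le t$. By (8) with $\lambda=2$, every RUS circuit costs at least $L(\psi)^2/4$ at $\psi$. Maximizing over $\psi$ completes the proof. ∎
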